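\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}

\title{Minimum Inputs for Strong Sign Controllability of Single-Bridge Sym-Pactus Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the minimum input theorem of Park, Kwon, Bae, Kim, Moore, and Ahn. The theorem concerns a chain of paths and $c$ cycles in which consecutive components are joined by one bridge edge, and each path component together with its bridge edges is again a path. It states that an explicit placement of $c+1$ external inputs makes the network strongly sign controllable, and that no placement of fewer inputs does. We prove the first claim by inspecting a single component, and the second by counting linear equations. The same count shows that the assumption on path components is necessary for the minimum to be $c+1$.
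\end{abstract}

\section{Introduction}
The edge weights of a network are seldom known exactly, so one looks for controllability conditions that depend only on its graph. \textit{Structural controllability} \cite{lin} allows exceptional weights, \textit{strong structural controllability} \cite{mayeda} allows none, and \textit{sign controllability} \cite{tsat} covers all weights with prescribed signs. Park \textit{et al.} \cite{park} call a network \textit{strongly sign controllable} if it meets a sufficient condition from \cite{tsat}: every nonempty set of state nodes has a \textit{dedicated node}, that is, an outside node joined to the set by exactly one edge.

Their main result \cite[Theorem~4]{park} concerns a \textit{sym-pactus}, which is a chain of paths and cycles. If consecutive components are joined by one bridge edge and the graph does not branch at a path component, then $c+1$ inputs are necessary and sufficient, where $c$ is the number of cycles. The proof is built on results for paths, trees, and cycles, a merging rule, and the notions of SSC state node and component input node. Minimality is argued one component at a time, without an explicit comparison with arbitrary placements. The later paper \cite{park2} also proceeds by composition.

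The problem can also be stated in terms of \textit{zero forcing} \cite{aim,monshizadeh}. A nonempty set with no dedicated state node is called a \textit{fort}, and the zero forcing sets are the sets that meet every fort \cite{brimkov}. This theory offers two other routes to the lower bound. One may delete the bridge edges and use the edge spread inequality of \cite{edholm}, together with the zero forcing numbers of paths and cycles. One may also use the fact that forcing chains are induced paths and count the edges that they miss; for cacti, Row \cite{row} proved that the zero forcing number equals the path cover number. Both routes require the forcing process, its relation to forts, and a result on forcing sequences.

\subsection{Research Flow}
We work with dedicated nodes only. For sufficiency, we take the first component that meets a given set and find a dedicated node next to the first or last element of the set in that component. For necessity, we consider vectors that form an arithmetic progression along each cycle and are constant across all other edges. With at most $c$ inputs, a nonzero vector of this kind vanishes at all driven nodes, and its support has no dedicated node.

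These steps have known sources. The first is a static form of the usual forcing argument on paths and cycles. The second uses the dimension count behind the bound of maximum nullity by the zero forcing number \cite[Propositions~2.2 and~2.3]{aim}. Our vectors are null vectors of a signed Laplacian with the critical weights of Zelazo and B\"urger, who treat the null space for one cycle in \cite[Proposition~IV.1]{zelazo}. Xiong \cite[Theorem~1.2]{xiong} showed by induction that a cactus with weights $\pm1$ has Laplacian nullity $c+1$ exactly when each cycle has as many positive as negative edges. What this paper adds is a direct proof of the theorem of \cite{park} from these ideas.

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~4]{park} in two short, independent lemmas, which cover every run of the placement algorithm and every competing placement. There is no merging, induction, or forcing process. The only outside fact used is that a homogeneous linear system with fewer equations than unknowns has a nonzero solution.
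\item We make the hypothesis on path components precise and show that a single-bridge sym-pactus violating it needs at least $c+2$ inputs. The theorem is therefore proved for every single-bridge sym-pactus for which its conclusion is true.
\item For every single-bridge sym-pactus, the same equations give signed weights for which no input matrix with at most $c$ columns yields a controllable system.
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec_pre} fixes the definitions. Section~\ref{sec_ssc} proves sufficiency, and Section~\ref{sec_min} proves minimality and states the theorem. Section~\ref{sec_ex} illustrates the proof and the role of the hypotheses, and Section~\ref{sec_conc} concludes.

\section{Preliminaries and Problem Formulations}\label{sec_pre}
Let $\G$ be a simple undirected graph on a set $\V$ of $n$ state nodes, and let $\N_v$ be the set of neighbors of $v$. The network evolves by
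\begin{align}\label{eq_dyn}
\dot x=Lx+Bu,\qquad (Lx)_v=\sum_{w\in\N_v}a_{vw}(x_w-x_v),
\end{align}
where the weights $a_{vw}=a_{wv}$ are nonzero and may have either sign. Each external input node is joined to exactly one state node, which we call \textit{driven}. We write $S$ for the set of driven nodes, so the number of inputs is at least $|S|$.

\begin{definition}[Strong sign controllability \cite{park}]
A dedicated node of $\alpha\subseteq\V$ is a state or input node outside $\alpha$ that is joined to exactly one node of $\alpha$. The network is strongly sign controllable (SSC) if every nonempty $\alpha\subseteq\V$ has a dedicated node.
\end{definition}

A set has a dedicated input node exactly when it meets $S$. Hence the network is SSC if and only if
\begin{equation}\label{eq_D}
\begin{gathered}
\text{for every nonempty }\alpha\subseteq\V\setminus S,\\
\text{some }v\in\V\setminus\alpha\text{ satisfies }|\N_v\cap\alpha|=1 .
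\end{gathered}
\end{equation}
The self-loops drawn in \cite{park} have no effect on this condition, and we omit them.

\begin{remark}\label{rem_pbh}
It is also assumed in \cite{park} that all nodes are accessible from the inputs and that all matrices $[L',B]$ with the sign pattern of $[L,B]$ have full row rank. Both assumptions follow from \eqref{eq_D} by a standard argument \cite{aim,monshizadeh}. The inaccessible nodes, if there were any, would form a set violating \eqref{eq_D}. Next, suppose that $y^T[L'-\lambda I,B]=0$ with $y\neq0$ and $\lambda\in\mathbb{C}$. The support of $y$ avoids $S$, so some $v$ outside it has exactly one neighbor $w$ in it. Column $v$ then gives $y_wL'_{wv}=0$, a contradiction. The case $\lambda=0$ is the rank assumption. By the Hautus rank test, the general case shows that $(L',B)$ is controllable.
\end{remark}

\begin{definition}[Single-bridge sym-pactus]
A single-bridge sym-pactus consists of disjoint components $\G_1,\dots,\G_m$, each a path with at least one node or a cycle with at least three nodes, and one bridge edge between $\G_i$ and $\G_{i+1}$ for each $i<m$. The ends of this edge are the exit of $\G_i$ and the entry of $\G_{i+1}$. The number of cycle components is denoted by $c$.
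\end{definition}

The entry and exit of a component may coincide.

\begin{assumption}\label{as_path}
Each path component, together with all bridge edges incident to it, is a path. Equivalently, the nodes of path components have degree at most two in $\G$.
\end{assumption}

The hypothesis in \cite{park} is that a component joined with a bridge graph ``does not contain a tree,'' where paths are not counted as trees and cycle components are unrestricted. \textit{Assumption~\ref{as_path}} is our precise form of it. \textit{Theorem~\ref{thm_sharp}} will show that no weaker reading is possible. The problem is to find the least number of external input nodes for which \eqref{eq_D} holds.

\section{Strongly Sign Controllable Graphs}\label{sec_ssc}
\textit{Algorithm~\ref{alg}} restates \cite[Algorithm~1]{park}. The lists in its first step exist by \textit{Assumption~\ref{as_path}}.

\begin{algorithm}
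\caption{Input placement}\label{alg}
\begin{algorithmic}[1]
\State List the nodes of each $\G_i$ as $v_1,\dots,v_\ell$, in order along the path or around the cycle. If $i>1$, start at the entry. If $\G_i$ is a path and $i<m$, end at the exit.
\State Drive the first node of $\G_1$.
\State Drive the last node of every cycle component.
\end{algorithmic}
\end{algorithm}

Thus an initial path is driven at the end opposite its exit, an initial cycle at any two adjacent nodes, and each later cycle at either cycle neighbor of its entry. In total, $c+1$ inputs are used.

\begin{lemma}\label{lem_up}
For a single-bridge sym-pactus satisfying Assumption~\ref{as_path}, every output of Algorithm~\ref{alg} is SSC.
\end{lemma}

\begin{proof}
Let $\alpha\subseteq\V\setminus S$ be nonempty, and let $\G_i$ be the first component that meets $\alpha$. Let $v_p$ and $v_q$ be the first and last nodes of $\alpha$ in the list of $\G_i$.

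If $p=1$, then $i>1$, since the first node of $\G_1$ is driven. The exit of $\G_{i-1}$ is then dedicated, because its neighbors other than $v_1$ lie in components before $\G_i$.

Let $p>1$. Within $\G_i$, any neighbor of $v_{p-1}$ other than $v_p$ is $v_{p-2}$ or the driven node $v_\ell$ of a cycle, so it is not in $\alpha$. Among the nodes of $\G_i$, only the exit can have a neighbor in $\alpha$ outside $\G_i$. Hence $v_{p-1}$ is dedicated unless it is the exit. In that case $\G_i$ is a cycle, since the exit of a path is its last node, and so $q<\ell$. Then $v_{q+1}$ is dedicated: it is not the exit, and its cycle neighbor other than $v_q$ is $v_{q+2}$ or $v_1$, which is not in $\alpha$.
\end{proof}

\section{Strongly Sign Controllable Graphs with Minimum External Input Nodes}\label{sec_min}
We now turn to arbitrary placements. The next lemma does not need \textit{Assumption~\ref{as_path}}.

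\begin{lemma}\label{lem_low}
A single-bridge sym-pactus with $|S|\le c$ is not SSC.
\end{lemma}

\begin{proof}
List each cycle in cyclic order as $v_1,\dots,v_\ell$, and impose on $x\in\mathbb{R}^{\V}$ the equations
\begin{align}
x_v&=x_w &&\text{for edges $(v,w)$ on no cycle,}\label{eq_const}\\
2x_{v_k}&=x_{v_{k-1}}+x_{v_{k+1}} &&\text{for each cycle, $1<k<\ell$.}\label{eq_ap}
\end{align}
The graph has $n-1+c$ edges, and each cycle gives two fewer equations than it has edges. So there are $n-1-c$ equations. After adding $x_s=0$ for $s\in S$, there are still fewer than $n$, and a solution $x\neq0$ exists. Its support $\alpha=\{v:x_v\neq0\}$ is nonempty and avoids $S$.

Let $v\in\V\setminus\alpha$. By \eqref{eq_const}, only a cycle edge can join $v$ to $\alpha$. If $v$ lies on a cycle, then by \eqref{eq_ap} the values on that cycle form an arithmetic progression that vanishes at $v$. Such a progression vanishes everywhere or only at $v$. Thus $v$ has zero or two neighbors in $\alpha$, and \eqref{eq_D} fails.
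\end{proof}

\begin{theorem}[{\cite[Theorem~4]{park}}]\label{thm_main}
Let $\G$ be a single-bridge sym-pactus that has $c$ cycle components and satisfies Assumption~\ref{as_path}. Then every output of Algorithm~\ref{alg} is SSC, and its $c+1$ external input nodes are the fewest with which $\G$ can be made SSC.
\end{theorem}

\begin{proof}
Combine \textit{Lemma~\ref{lem_up}} and \textit{Lemma~\ref{lem_low}}.
\end{proof}

If all components are cycles, then \textit{Assumption~\ref{as_path}} is vacuous, and we recover \cite[Corollary~5]{park}. The proof of the main theorem is now complete. The rest of this section gives two further uses of the same equations.

\begin{theorem}\label{thm_sharp}
A single-bridge sym-pactus that violates Assumption~\ref{as_path} needs at least $c+2$ external input nodes to be SSC.
\end{theorem}

\begin{proof}
Some node $z$ of a path component has degree at least three. Replace all equations \eqref{eq_const} that involve $z$ by the two equations
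\[
x_z=0,\qquad \sum_{w\in\N_z}x_w=0 .
\]
Together with \eqref{eq_ap}, there are now at most $n-2-c$ equations. If $|S|\le c+1$, some solution $x\neq0$ vanishes on $S$. Let $\alpha$ be its support. By the second new equation, $z$ cannot have exactly one neighbor in $\alpha$. Any other state node outside $\alpha$ can be joined to $\alpha$ only by cycle edges, by the remaining equations \eqref{eq_const} and $x_z=0$. As in \textit{Lemma~\ref{lem_low}}, it has zero or two neighbors in $\alpha$. Hence \eqref{eq_D} fails.
\end{proof}

Strong sign controllability is defined by a sufficient condition for controllability. The next result shows that, when the weights may have either sign, the lower bound applies to controllability itself. Here an input may act on many nodes.

\begin{corollary}\label{cor_weights}
In a single-bridge sym-pactus, give weight $-1/(\ell-1)$ to the edge $(v_\ell,v_1)$ of each cycle $v_1,\dots,v_\ell$, and weight $1$ to all other edges. Then $(L,B)$ is uncontrollable for every real matrix $B$ with at most $c$ columns.
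\end{corollary}

\begin{proof}
By the count in \textit{Lemma~\ref{lem_low}}, some $x\neq0$ satisfies \eqref{eq_const}, \eqref{eq_ap}, and $B^Tx=0$. Edges on no cycle contribute nothing to $Lx$ in \eqref{eq_dyn}. On a cycle with common difference $t$, we have $a_{vw}(x_w-x_v)=t$ whenever $w$ follows $v$ in cyclic order, including $(v,w)=(v_\ell,v_1)$. The two cycle terms at each node therefore cancel, and $Lx=0$. Since $L$ is symmetric, $x^T[B,LB,\dots,L^{n-1}B]=0$.
\end{proof}

\section{Examples}\label{sec_ex}
\subsection{A sym-pactus with three cycles}
The graph in \cite[Fig.~6]{park} has the bridge edges $(3,4)$, $(9,12)$, and $(11,16)$. Its path and three cycles can be listed as
\begin{gather*}
(1,2,3),\qquad(4,9,8,7,6,5),\\
(12,11,10),\qquad(16,15,14,13).
\end{gather*}
\textit{Algorithm~\ref{alg}} returns $S=\{1,5,10,13\}$, the placement shown in that figure. For $\alpha=\{7,8,12\}$, the proof of \textit{Lemma~\ref{lem_up}} first tries node $9$. This node is an exit, so the proof takes node $6$, which is dedicated.

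Now let $S=\{2,7,14\}$. A solution of \eqref{eq_const} and \eqref{eq_ap} is zero on the first two lists, $(0,2,4)$ on the third, and $(2,1,0,-1)$ on the fourth. Its support is $\alpha=\{10,11,13,15,16\}$, which avoids $S$. The only outside neighbors of $\alpha$ are $12$ and $14$, and each has two neighbors in $\alpha$. This placement is not SSC.

\subsection{The role of the hypotheses}
\textit{Assumption~\ref{as_path}} cannot be checked one bridge edge at a time. Take the path components $(1)$, $(2,3)$, $(4)$ and the bridge edges $(1,2)$, $(2,4)$. Each component together with any one incident bridge edge is a path, and $c=0$. But $\G$ is a star with three leaves, and it needs at least two inputs by \textit{Theorem~\ref{thm_sharp}}.

For several bridge edges between consecutive components, \cite[Algorithm~2]{park} is described as using the minimum number of inputs, although no theorem is stated for it. That claim lies outside \textit{Theorem~\ref{thm_main}}, and it does not hold in general. Join the paths $(a_1,\dots,a_5)$ and $(b_1,\dots,b_5)$ by the five edges $(a_j,b_j)$. The set $S=\{a_1,b_1\}$ satisfies \eqref{eq_D}, since the predecessor of a node of least index in $\alpha$ is dedicated.

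That algorithm, however, begins by making the first path together with all five bridge edges SSC, and it never removes an input. Suppose that two driven nodes suffice for this tree. The sets $\{a_1,b_1,b_2\}$ and $\{a_5,b_5,b_4\}$ have no dedicated state node in the tree, so each contains exactly one driven node. Choose an undriven set $X$ from $\{a_1,b_1\}$ and $\{b_2\}$, and an undriven set $Y$ from $\{a_5,b_5\}$ and $\{b_4\}$. The only outside neighbors of $X\cup\{a_3,b_3\}\cup Y$ are $a_2$ and $a_4$, and each has two neighbors in it. This contradicts \eqref{eq_D}, so the algorithm uses at least three inputs where two suffice.

\section{Conclusion}\label{sec_conc}
We proved the minimum input theorem of \cite{park} directly from the definition of a dedicated node. Sufficiency follows from the first component that meets a given set, and minimality follows from a system of $n-1-c$ linear equations. For a single-bridge sym-pactus, the minimum number of external input nodes is $c+1$ if and only if no node of a path component has degree greater than two.

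\end{document}
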